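\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\|#1\|_{\Sigma}}
\renewcommand{\hat}{\widehat}

\title{Fuse First, Then Debias: A Short Regret Proof for\\ Dynamic Pricing with Cross-Market Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Chen and Yan (2025) consider pricing in a target market alongside $K$ source markets, each of whose $d$ utility coefficients differ from the target's in at most $s_0$ places. Their main theorem asserts regret $\mathcal O\bigl((d/K+s_0)\log d\log T\bigr)$. We give a short proof of this bound, for arbitrary shift supports, after changing the aggregation step of their algorithm. The only probabilistic tool is the Azuma--Hoeffding inequality.

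Some change is necessary. The theorem is false for the original algorithm, which can incur regret of order $d\log T$ when $K=d$ and $s_0=1$, however it is tuned. Our argument does cover the original aggregation step when the pooled bias is sparse, as the published proof supposes. Replacing one lemma also gives their rate for utilities in a reproducing kernel Hilbert space.
\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who opens a new market has few transactions from which to learn demand, but may run other markets whose customers behave almost alike. Zhang, Chen and Yan~\cite{ZCY} ask how much those markets can help. Their policy, CM-TDP, fits one maximum likelihood estimate to the pooled source data, corrects it by a Lasso on the target data, and prices greedily. For linear utilities and concurrent sources, their main result~\cite[Theorem~5]{ZCY} is
\begin{equation}\label{eq:main}
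\Reg(T)=\mathcal O\Bigl(\frac dK\log d\log T+s_0\log d\log T\Bigr).
\end{equation}

Their proof uses a restricted eigenvalue theorem, a spectral bound for random matrices, a further estimate imported from~\cite{JN}, and three ranges of episode length. It also treats the bias of the pooled estimate as $s_0$-sparse. This does not follow from the hypotheses, because an average of sparse vectors can be dense.

\medskip\noindent\textbf{This paper.}
We prove~\eqref{eq:main} by a direct argument, with one qualification. \emph{We do not prove it for CM-TDP as printed, because for that policy it is false} if the hidden constant is independent of $d$ and $K$. We let each source keep its own coefficient vector and penalize the pairwise differences. The doubling schedule, Lasso correction and greedy pricing are retained. The contributions are these.

\medskip\noindent\textbf{(C1) A short proof of the full rate.}
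Theorem~\ref{thm:main} gives~\eqref{eq:main} with no restriction on how the supports of the shifts vary. One elementary lemma controls both estimation steps at every sample size. No empirical eigenvalue bound, burn-in period or case distinction is needed.

\medskip\noindent\textbf{(C2) The scope of pooling.}
Pooling attains~\eqref{eq:main} when its bias is sparse (Theorem~\ref{thm:pool}). In general it can miss~\eqref{eq:main} by a factor of order $d/\log d$ (Theorem~\ref{thm:counter}).

\medskip\noindent\textbf{(C3) One argument for two utility classes.}
Reproving the lemma in a reproducing kernel Hilbert space (RKHS) gives the rate of~\cite[Theorem~10]{ZCY} for the modified policy (Theorem~\ref{thm:rkhs}).

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:problem} and~\ref{sec:algo} give the model and the policies, and Sections~\ref{sec:linear} and~\ref{sec:rkhs} state the guarantees. The whole proof of~\eqref{eq:main} is Appendix~\ref{app:main}. The other appendices prove (C2) and (C3).

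\section{Related Work}\label{sec:related}

\noindent\textbf{Pricing in one market.}
Javanmard and Nazerzadeh~\cite{JN} analyze greedy pricing with penalized likelihood estimates on doubling episodes. The reduction from regret to squared estimation error that we use is theirs.

\medskip\noindent\textbf{Transfer by aggregation and debiasing.}
Sparse correction of a source estimate is developed in~\cite{Bastani,LCL,TF}, and a kernel version in~\cite{WWHF}. The pricing model and the rates studied here are due to~\cite{ZCY}. Later work on assortment and pricing~\cite{CCZ} also pools the sources, and assumes that all shifts share one support. In linear regression, Xu and Bastani~\cite{XB} showed that averaging followed by a Lasso correction is suboptimal under sparse heterogeneity. Theorem~\ref{thm:counter} exhibits the same obstruction in pricing. The remedies in~\cite{XB,MOLAR} take a trimmed mean or a median of separate estimates.

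\medskip\noindent\textbf{Fusion penalties.}
Penalizing differences between tasks is an established idea~\cite{EP,TS}, and TransFusion~\cite{TransFusion} follows it with a debiasing step. Closest to our aggregation step is the pairwise fusion estimator of Li and Li~\cite{LL}. For Gaussian linear regression, their high-probability bound gives the rate of our Proposition~\ref{prop:agg}, with sharper logarithms. It requires at least of order $\min\{d,Ks_0\}$ samples per task, and waiting that long can already cost more than~\eqref{eq:main}.

\medskip\noindent\textbf{Proof techniques.}
Van de Geer~\cite{vdG} obtains Lasso bounds for Lipschitz losses from population curvature alone. Loh and Wainwright~\cite{LW} use an $\ell_1$ constraint to absorb a curvature error into the penalty. We use both ideas. The second-moment calculation in the kernel case is standard~\cite{CDV,LGZ}.

\medskip\noindent\textbf{What is added here.}
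We claim no novelty for the penalties. The simplification is to collect the score and the Gram matrix error in one random quadratic, whose increments are paid for by the penalty. A single exchange of indices, in~\eqref{eq:swap}, then separates the $d/K$ term from the $s_0$ term. No theorem of the papers above is used in our proofs.

\section{Problem Formulation}\label{sec:problem}

Market $0$ is the target and markets $k\in[K]=\{1,\dots,K\}$ are the sources. In period $t$, market $k$ shows a feature vector $x_t^{(k)}$, a price $p_t^{(k)}$ is posted, and the seller observes
\[
y_t^{(k)}=\mathbf 1\bigl\{\ip{x_t^{(k)}}{\bb^{(k)}}+\varepsilon_t^{(k)}\ge p_t^{(k)}\bigr\}.
\]
All features and noises are mutually independent. The noises have a known distribution function $F$. The features have a common law with second moment $\Sigma$, and we write $\sn u^2=\E\ip xu^2$. Every $\bb^{(k)}$ lies in a known ball $\Omega=\{b:\|b\|\le W\}$, for a norm satisfying $|\ip xb|\le\|b\|$.

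The sources are exogenous. Their prices may depend in any way on past source data, current source features and private randomness.

\medskip\noindent\textbf{Prices and regret.}
At mean utility $u$, price $p$ earns $\rev(p;u)=p(1-F(p-u))$ in expectation. The first-order condition gives the optimal price
\[
h(u)=u+\phi^{-1}(-u),\qquad \phi(z)=z-\frac{1-F(z)}{F'(z)}.
\]
With $u_t=\ip{x_t^{(0)}}{\bb^{(0)}}$, define
$\Reg(T)=\sum_{t=1}^T\E\bigl[\rev(h(u_t);u_t)-\rev(p_t^{(0)};u_t)\bigr]$.

\begin{assumption}[Regularity]\label{as:reg}
(i) The map $h$ is defined on $[-W,W]$, and $\phi'\ge1$ on $\phi^{-1}([-W,W])$. The values of $h$ there and all source prices lie in $[0,P]$.
(ii) On $[-W,P+W]$, the function $F$ is $C^2$ with $0<F<1$, and both $\log F$ and $\log(1-F)$ have negative second derivatives.
\end{assumption}

\begin{remark}
The condition on $\phi$ is Assumption~1 of~\cite{ZCY}. The price bound and part~(ii) are not listed in their theorem, but their proof relies on them through its constants $P$, $u_F$ and $\ell_F$.
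\end{remark}

\section{Transfer Pricing Algorithms}\label{sec:algo}

For $|u|\le W$ and $p\in[0,P]$, let
\[
\ell(u;p,y)=-y\log(1-F(p-u))-(1-y)\log F(p-u).
\]
Continue $\ell$ to $|u|\le3W$ by its second-order Taylor polynomials at $\pm W$. By compactness, there are constants $\mu,G>0$ for which the derivatives in $u$ satisfy
\begin{equation}\label{eq:loss}
|\ell'|\le G,\qquad 2\mu\le\ell''\le G .
\end{equation}
Any $C^2$ continuation satisfying~\eqref{eq:loss} will do. For logistic or Gaussian noise one can keep the negative log-likelihood throughout.

Episode $m$ consists of periods $2^{m-1},\dots,2^m-1$. For $m\ge2$, the previous episode supplies $n=2^{m-2}$ records per market. Let $L_k(b)$ be the average of $\ell(\ip xb;p,y)$ over those of market $k$. The symbols $\avg_k$ and $\avg_{j,k}$ denote averages over $[K]$ and $[K]^2$. The convex penalty $\rho$ depends on $n$ and is specified in Sections~\ref{sec:linear} and~\ref{sec:rkhs}. Ties between minimizers are broken by a fixed measurable rule.

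\begin{algorithm}[ht]
\caption{Fused transfer pricing}\label{alg}
Post $h(0)$ in period $1$\;
\For{$m=2,3,\dots$}{
\emph{Fuse:} $\displaystyle(\hat b_1,\dots,\hat b_K)\in\argmin_{b_1,\dots,b_K\in\Omega}\Bigl\{\avg_kL_k(b_k)+\avg_{j,k}\rho(b_k-b_j)\Bigr\}$\;
Draw $J$ uniformly from $[K]$, independently of all else, and set $a=\hat b_J$\;
\emph{Debias:} $\displaystyle\hat\delta\in\argmin_{\|\delta\|\le2W}\bigl\{L_0(a+\delta)+\rho(\delta)\bigr\}$, and set $\hat\bb=a+\hat\delta$\;
\emph{Price:} throughout episode $m$ post $h(\ip{x_t^{(0)}}{\hat\bb})$, with the argument clipped to $[-W,W]$\;
}
\end{algorithm}

\noindent\textbf{Comparison with CM-TDP.}
Forcing $b_1=\dots=b_K$ gives $a\in\argmin_{b\in\Omega}\avg_kL_k(b)$. We call the result the \emph{pooled policy}. It is CM-TDP with boundedness enforced by the constraints, the clipping and the continuation of $\ell$. The programs in~\cite{ZCY} are printed without constraints, but the proof there takes the estimates to lie in $\Omega$. Our counterexample covers both versions.

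\section{Parametric Utility Models: Similarity and Guarantees}\label{sec:linear}

Here $x\in\mathbb R^d$ and $\|\cdot\|=\|\cdot\|_1$. We take $d,T\ge2$ and $s_0\ge1$.

\begin{assumption}[Features and Sparse Shifts]\label{as:lin}
We have $\|x\|_\infty\le1$ almost surely, $\Sigma\succeq C_{\min}I$ with $C_{\min}>0$, and $\|\bb^{(0)}-\bb^{(k)}\|_0\le s_0$ for every $k\in[K]$.
\end{assumption}

These conditions are contained in Assumptions~2--4 of~\cite{ZCY}. Their density condition and upper eigenvalue bound are not needed. The penalty, which uses neither $s_0$ nor $T$, is
\begin{equation}\label{eq:lambda}
\rho(\delta)=\lambda\|\delta\|_1,\qquad \lambda=A\sqrt{\frac{6\log d}{n}},\qquad A=G+16\mu W .
\end{equation}

\subsection{Guarantee for Fused Aggregation}

\begin{theorem}[Regret Upper Bound under Linear Utility]\label{thm:main}
Under Assumptions~\ref{as:reg} and~\ref{as:lin}, Algorithm~\ref{alg} with penalty~\eqref{eq:lambda} satisfies
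\[
\Reg(T)\le C\Bigl(\frac dK+s_0\Bigr)\log d\,\log T,
\]
where $C$ depends only on $F$, $W$, $P$ and $C_{\min}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Fusion estimates the sources well on average, so it estimates a random source well. That source differs from the target by a sparse vector, which the Lasso then corrects.

\subsection{Guarantee and Counterexample for Pooled Aggregation}

\begin{theorem}[Pooling with Sparse Bias]\label{thm:pool}
Let Assumptions~\ref{as:reg} and~\ref{as:lin} hold, and let the source records be independent. Let $\theta_m$ minimize $\E\avg_kL_k$ over $\Omega$ in episode $m$. If $\|\bb^{(0)}-\theta_m\|_0\le s_0$ for all $m$, then the pooled policy with penalty~\eqref{eq:lambda} satisfies the bound of Theorem~\ref{thm:main}.
\end{theorem}

The extra sparsity condition is the one used without justification in~\cite{ZCY}. It holds when all sources have the same coefficients, and in particular when $K=1$. It cannot be dropped.

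\begin{theorem}[Failure of Pooling]\label{thm:counter}
Let $K=d$ and $W=2$. Let the features be uniform on $[-1,1]^d$, the noise uniform on $[-20,20]$, and all source prices equal to $10$. Let $\bb^{(0)}=0$, and let $\bb^{(k)}$ be the $k$-th standard basis vector. For any Lasso weights $\lambda_m>0$, even data-dependent ones, the pooled policy satisfies
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\log T}\ge c\,(d-1),
\]
where $c>0$ is an absolute constant. The same holds with the exact likelihood and without the constraints or clipping.
\end{theorem}

This instance satisfies our assumptions and those of~\cite{ZCY}, with $s_0=1$, $P=11$ and $\Sigma=I/3$. For it, \eqref{eq:main} would give $\mathcal O(\log d\log T)$. The two theorems are proved in Appendices~\ref{app:pool} and~\ref{app:counter}.

\section{Nonparametric Utility Models: Similarity and Guarantee}\label{sec:rkhs}

Now let the mean utilities $\bb^{(k)}$ belong to a separable RKHS with norm $\|\cdot\|$, and let $x$ be the image of the context under the feature map. A bounded kernel can be rescaled so that $\|x\|\le1$. Section~\ref{sec:problem} then applies as written.

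\begin{assumption}[Similarity and Complexity]\label{as:rkhs}
For known $H>0$ and $\alpha>1/2$, we have $\max_k\|\bb^{(0)}-\bb^{(k)}\|\le H$ and
$\mathcal N(\gamma):=\operatorname{Tr}[\Sigma(\Sigma+\gamma I)^{-1}]\le C_0\gamma^{-1/(2\alpha)}$ for all $\gamma>0$.
\end{assumption}

\begin{theorem}[Regret Upper Bound under RKHS Utility]\label{thm:rkhs}
Under Assumptions~\ref{as:reg} and~\ref{as:rkhs}, Algorithm~\ref{alg} with $\rho(\delta)=\lambda\|\delta\|^2$ and $\lambda=(nH^2)^{-2\alpha/(2\alpha+1)}$ satisfies
\[
\Reg(T)\le P+C\Bigl(K^{-\frac{2\alpha}{2\alpha+1}}+H^{\frac2{2\alpha+1}}\Bigr)T^{\frac1{2\alpha+1}},
\]
where $C$ depends only on $F$, $W$, $P$, $\alpha$ and $C_0$.
\end{theorem}

The proof is in Appendix~\ref{app:rkhs}. The term $P$ pays for the first period, in which no policy has data. Identical markets are covered by taking $H=K^{-\alpha}$.

\begin{remark}
The $K$-term equals $K^{-1}(KT)^{1/(2\alpha+1)}$. It is at most the corresponding term $K^{-1}(KT)^{1/(2\alpha\beta+1)}$ of~\cite[Theorem~10]{ZCY} for every smoothness exponent $\beta\in(0,1]$, so their smoothness condition is unnecessary for this rate. It also follows that, for $\beta<1$, the lower bound in their Theorem~11 cannot hold under our assumptions. The packing constructed there has entropy exponent $1/(2\alpha\beta)$, whereas $1/(\alpha\beta)$ is used.
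\end{remark}

\section{Conclusion and Future Work}

The online-to-online regret rates stated in~\cite{ZCY} are attainable and have a short common proof, once the sources are fused instead of pooled. We have not treated offline source logs, and we make no claim of minimax optimality. It would be useful to know whether an equally short argument handles different feature laws across markets, or an unknown radius $W$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $\lesssim$ for an inequality up to a constant of the kind allowed in the theorem. Fix an episode $m\ge2$. Let $g_k=\nabla L_k(\bb^{(k)})$, and let $\hat\Sigma_k$ be the empirical second moment of the $n$ features in $L_k$. Collect the sampling error of market $k$ in the quadratic
\[
Q_k(u)=-\ip{g_k}{u}-\mu\ip{u}{(\hat\Sigma_k-\Sigma)u},\qquad \bar Q=\avg_kQ_k .
\]
Whenever $\bb^{(k)}+u\in3\Omega$, Taylor's formula and~\eqref{eq:loss} give
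\begin{equation}\label{eq:taylor}
\mu\sn u^2-Q_k(u)\;\le\;L_k(\bb^{(k)}+u)-L_k(\bb^{(k)})\;\le\;\mu\sn u^2-Q_k(u)+G\ip u{\hat\Sigma_ku}.
\end{equation}
Indeed, the left side equals $\ip{g_k}u+\mu\ip u{\hat\Sigma_ku}$. Put
\[
\mathcal D=\{\delta:\|\delta\|_0\le2s_0\},\qquad \tau=\frac{s_0\log d}{n},\qquad \bar\tau=\frac{d\log d}{nK}.
\]
The set $\mathcal D$ contains $\bb^{(k)}-\bb^{(j)}$ for all $0\le j,k\le K$.

\begin{lemma}[The Penalty Absorbs the Noise]\label{lem}
There are nonnegative random variables $\eta_0,\dots,\eta_K,\bar\eta$, with $\E\eta_k^2\lesssim\tau$ and $\E\bar\eta^2\lesssim\bar\tau$, such that simultaneously for all $u,v\in4\Omega$ and $\delta\in\mathcal D$,
\begin{align}
Q_k(u)-Q_k(v)+\rho(\delta)-\rho(\delta+u-v)&\le\eta_k\sn{u-v}+\eta_k^2,\label{eq:A}\\
\bar Q(u)&\le\bar\eta\sn u+\bar\eta^2.\label{eq:B}
\end{align}
\end{lemma}

The terms $\eta_k^2$ and $\bar\eta^2$ are needed only in the kernel case. The lemma gives one error bound for each step of the algorithm.

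\begin{proposition}[Aggregation Error]\label{prop:agg}
$\E\sn{\hat b_J-\bb^{(J)}}^2\lesssim\tau+\bar\tau$.
\end{proposition}

\begin{proposition}[Debiasing Error]\label{prop:deb}
Let $(a,\theta)\in\Omega^2$ be independent of the target features, with $\bb^{(0)}-\theta\in\mathcal D$. The debiasing step started from $a$ satisfies
$\E\sn{\hat\bb-\bb^{(0)}}^2\lesssim\E\sn{a-\theta}^2+\tau$.
\end{proposition}

To deduce the theorem, note that $\rev(\cdot;u)$ is stationary at $h(u)$ and has a bounded second derivative on $[0,P]$. Also $h'(u)=1-1/\phi'(\phi^{-1}(-u))\in[0,1]$. Hence
\[
\rev(h(u);u)-\rev(h(v);u)\lesssim(u-v)^2\qquad(|u|,|v|\le W).
\]
Clipping only reduces the utility error, and the features of episode $m$ are independent of $\hat\bb$. Each of its $2n$ periods therefore costs $\lesssim\E\sn{\hat\bb-\bb^{(0)}}^2$. The two propositions, with $a=\hat b_J$ and $\theta=\bb^{(J)}$, give
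\begin{equation}\label{eq:episode}
\text{regret in episode }m\;\lesssim\;n(\bar\tau+\tau).
\end{equation}
The right side equals $(d/K+s_0)\log d$. The first period costs at most $P$, and at most $\log_2T$ further episodes start by time $T$. \qed

\subsection{Proof of Proposition~\ref{prop:agg}}

Let $u_k=\hat b_k-\bb^{(k)}\in2\Omega$ and $\delta_{kj}=\bb^{(k)}-\bb^{(j)}$. Compare the fusion objective at its minimizer with its value at the true parameters, and use the lower bound in~\eqref{eq:taylor}. Adding and subtracting $\avg_{j,k}Q_k(u_j)=\avg_j\bar Q(u_j)$ gives
\begin{equation}\label{eq:swap}
\mu\avg_k\sn{u_k}^2\le\avg_{j,k}\Bigl[Q_k(u_k)-Q_k(u_j)+\rho(\delta_{kj})-\rho(\delta_{kj}+u_k-u_j)\Bigr]+\avg_j\bar Q(u_j).
\end{equation}
By Lemma~\ref{lem}, the right side is at most
\[
\avg_{j,k}\Bigl[\eta_k\sn{u_k}+\eta_k\sn{u_j}+\bar\eta\sn{u_j}+\eta_k^2+\bar\eta^2\Bigr].
\]
Apply $\eta z\le\mu z^2/6+3\eta^2/(2\mu)$ to the three products and rearrange. This yields $\avg_k\sn{u_k}^2\lesssim\avg_k\eta_k^2+\bar\eta^2$. Take expectations, recalling that $J$ is uniform and independent of the data. \qed

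\subsection{Proof of Proposition~\ref{prop:deb}}

Let $u=\hat\bb-\bb^{(0)}\in4\Omega$, $v=a-\theta\in2\Omega$ and $\delta=\bb^{(0)}-\theta$. Then $\delta$ is feasible, $a+\delta=\bb^{(0)}+v$ and $\hat\delta=\delta+u-v$. Optimality of $\hat\delta$ gives
\[
L_0(\bb^{(0)}+u)+\rho(\delta+u-v)\le L_0(\bb^{(0)}+v)+\rho(\delta).
\]
Apply~\eqref{eq:taylor} to both sides, and then~\eqref{eq:A}:
\[
\mu\sn u^2\le\mu\sn v^2+G\ip v{\hat\Sigma_0v}+\eta_0\bigl(\sn u+\sn v\bigr)+\eta_0^2 .
\]
Splitting the products as before gives $\sn u^2\lesssim\sn v^2+\ip v{\hat\Sigma_0v}+\eta_0^2$. Since $v$ is independent of $\hat\Sigma_0$, we have $\E\ip v{\hat\Sigma_0v}=\E\sn v^2$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem}}

Let $w=u-v$ and $\xi_k=\|g_k\|_\infty+8\mu W\max_{i,j}|(\hat\Sigma_k-\Sigma)_{ij}|$. We have the identity
\begin{equation}\label{eq:diff}
Q_k(u)-Q_k(v)=-\ip{g_k+\mu(\hat\Sigma_k-\Sigma)(u+v)}{w}.
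\end{equation}
Since $\|u+v\|_1\le8W$, this is at most $\xi_k\|w\|_1$. If $S$ is the support of $\delta$, the triangle inequality gives $\|\delta\|_1-\|\delta+w\|_1\le2\|w_S\|_1-\|w\|_1$. So the left side of~\eqref{eq:A} is at most
\[
2\lambda\|w_S\|_1+(\xi_k-\lambda)\|w\|_1\le\eta_k\sn w,
\qquad
\eta_k:=\frac{2\lambda\sqrt{2s_0}+\sqrt d\,(\xi_k-\lambda)_+}{\sqrt{C_{\min}}}.
\]

To bound $\E\eta_k^2$ we use the Azuma--Hoeffding inequality~\cite{Azuma}: an average of $n$ martingale differences, each bounded by $B$ in absolute value, exceeds $Bz$ in absolute value with probability at most $2e^{-nz^2/2}$.

Condition on all features and private randomness, and reveal the noises in order of $(t,k)$. Each price is determined before its own noise is revealed, so $\ell'$ at the true utility has conditional mean $-F'+F'=0$. Thus each entry of $g_k$ averages martingale differences bounded by $G$. Unconditionally, each entry of $\hat\Sigma_k-\Sigma$ averages independent centered variables bounded by $2$. A union bound gives $\mathbb P(\xi_k>Az)\le4d^2e^{-nz^2/2}$. By the choice of $\lambda$ and integration over $z\ge0$,
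\begin{equation}\label{eq:tail}
\mathbb P(\xi_k>\lambda+Az)\le\frac4d\,e^{-nz^2/2},
\qquad
\E(\xi_k-\lambda)_+^2\le\frac{8A^2}{dn}.
\end{equation}
Hence $\E\eta_k^2\lesssim s_0\lambda^2+1/n\lesssim\tau$.

Finally, $\bar Q$ has the same form as $Q_k$, built from all $nK$ source records. Define $\bar\xi$ accordingly. Then~\eqref{eq:tail} holds for $\bar\xi$ with $(n,\lambda)$ replaced by $(nK,\lambda/\sqrt K)$, so $\E\bar\xi^2\lesssim(\log d)/(nK)$. Taking $v=0$ in~\eqref{eq:diff} gives $\bar Q(u)\le\bar\xi\|u\|_1\le\bar\eta\sn u$, where $\bar\eta=\bar\xi\sqrt{d/C_{\min}}$. \qed

\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

Let $\bar L=\avg_kL_k$ and $v=a-\theta_m$. Redefine $\bar Q$ with the centered gradient $\nabla\bar L(\theta_m)-\E\nabla\bar L(\theta_m)$ in place of $\avg_kg_k$. Its entries average $nK$ independent centered variables bounded by $2G$, so the proof of~\eqref{eq:B} applies with $2G$ in place of $G$.

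Optimality of $\theta_m$ gives $\ip{\E\nabla\bar L(\theta_m)}{v}\ge0$. Taylor's formula then yields
\[
0\ge\bar L(a)-\bar L(\theta_m)\ge\mu\sn v^2-\bar Q(v).
\]
By~\eqref{eq:B}, $\E\sn v^2\lesssim\bar\tau$. Proposition~\ref{prop:deb} with $\theta=\theta_m$ now gives~\eqref{eq:episode}, and we sum over episodes as before. \qed

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Fix $d$ and write $a_m,\hat\bb_m$ for the estimates of episode $m$. If an unconstrained pooled minimizer does not exist, $a_m$ may be arbitrary. Here $h(u)=10+u/2$, and the purchase probability is $(20-p+u)/40$ when $|p-u|\le20$. We may assume $\Reg(T)=\mathcal O(\log T)$ for this $d$, since otherwise the limit superior is infinite.

\medskip\noindent\textbf{The pooled limit is dense.}
Let $\theta=(1/d,\dots,1/d)$, an interior point of $\Omega$. The expected loss is affine in the purchase probability, and
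\[
\avg_k\frac{10+\ip{x}{\bb^{(k)}}}{40}=\frac{10+\ip x\theta}{40}.
\]
So the expected pooled loss is that of one market with parameter $\theta$, and $\theta$ is its unique minimizer on $\Omega$. The empirical losses are uniformly Lipschitz on this compact set, so the law of large numbers holds uniformly there. Thus $a_m\to\theta$ in probability. The exact negative log-likelihood is convex on $\mathbb R^d$, so the same is true without the constraint.

\medskip\noindent\textbf{Regret dominates the estimation error.}
In the target market, price $p$ loses $(p-10)^2/40$ if $|p|\le20$, and at least $5/2$ otherwise. Pricing with a vector $b$, clipped or not, therefore loses at least $\min\{\ip xb^2,1\}/160$. Shrinking $b$ to Euclidean length at most $d^{-1/2}$ does not increase this quantity and makes $|\ip xb|\le1$. Averaging over $x$ gives
\begin{equation}\label{eq:lower}
\text{regret in episode }m\;\ge\;\frac{2n}{480}\,\E\min\bigl\{\|\hat\bb_m\|_2^2,\,1/d\bigr\}.
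\end{equation}
The left side is $\mathcal O(m)$ and $n=2^{m-2}$, so $\hat\bb_m\to0$ in probability.

\medskip\noindent\textbf{The Lasso acts in only one direction.}
With probability tending to one, all of the following hold. Every coordinate of $\hat\bb_m-a_m$ is negative, and no constraint is active. The target prices of episode $m-1$ lie in $[9,11]$. Finally, $\|\hat\bb_m\|_1\le1$ and $\|\hat\Sigma_0\|_{\rm op}\le1$.

On this event, the first-order condition for the Lasso reads $\nabla L_0(\hat\bb_m)=\lambda_m(1,\dots,1)$. Let $\Pi$ be the projection orthogonal to $(1,\dots,1)$. Since $0\le\ell''\le1$ for these prices and utilities,
\begin{equation}\label{eq:kkt}
\|\Pi\nabla L_0(0)\|_2\le\|\nabla L_0(0)-\nabla L_0(\hat\bb_m)\|_2\le\|\hat\bb_m\|_2 .
\end{equation}

Given $\hat\bb_{m-1}$, the $n$ summands of $\nabla L_0(0)$ are independent and identically distributed. When $\|\hat\bb_{m-1}\|_1\le1$ they are centered and uniformly bounded. As $\hat\bb_{m-1}\to0$, their covariance tends to
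\[
\Bigl(\frac14\cdot\frac1{10^2}+\frac34\cdot\frac1{30^2}\Bigr)\Sigma=\frac{I}{900}.
\]
The Lindeberg central limit theorem gives $\sqrt n\,\nabla L_0(0)\Rightarrow N(0,I/900)$. By~\eqref{eq:kkt} and Fatou's lemma for convergence in distribution,
\[
\liminf_{m\to\infty}\;n\,\E\min\bigl\{\|\hat\bb_m\|_2^2,\,1/d\bigr\}\ge\frac{d-1}{900}.
\]
Summing~\eqref{eq:lower} over episodes proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:rkhs}}\label{app:rkhs}

Propositions~\ref{prop:agg} and~\ref{prop:deb} use the utility class only through Lemma~\ref{lem}. It therefore suffices to prove that lemma with
\[
\mathcal D=\{\delta:\|\delta\|\le2H\},\qquad
\tau=H^{\frac2{2\alpha+1}}n^{-\frac{2\alpha}{2\alpha+1}},\qquad
\bar\tau=(nK)^{-\frac{2\alpha}{2\alpha+1}}.
\]
The theorem then follows by summing the geometric series in~\eqref{eq:episode}.

For $\gamma>0$, let $R_\gamma=(\Sigma+\gamma I)^{-1/2}$ and
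\[
\xi_k(\gamma)=\|R_\gamma g_k\|+8\mu W\|R_\gamma(\hat\Sigma_k-\Sigma)\|_{\rm HS},
\]
where HS denotes the Hilbert--Schmidt norm. Martingale differences are orthogonal, $\E\|R_\gamma x\|^2=\mathcal N(\gamma)$, and $\|x\|\le1$. Hence $\E\xi_k(\gamma)^2\lesssim\mathcal N(\gamma)/n$. By~\eqref{eq:diff} and Cauchy--Schwarz, with $w=u-v$,
\begin{equation}\label{eq:ker}
Q_k(u)-Q_k(v)\le\xi_k(\gamma)\bigl(\sn w+\sqrt\gamma\,\|w\|\bigr).
\end{equation}

Take $\gamma=\lambda$. Since $\|w\|\le\|\delta\|+\|\delta+w\|$,
\[
\xi_k(\lambda)\sqrt\lambda\,\|w\|\le\tfrac12\xi_k(\lambda)^2+\rho(\delta)+\rho(\delta+w).
\]
So~\eqref{eq:A} holds with $\eta_k^2=\xi_k(\lambda)^2+8\lambda H^2$, and $\E\eta_k^2\lesssim\lambda^{-1/(2\alpha)}/n+\lambda H^2=2\tau$.

For~\eqref{eq:B}, define $\bar\xi(\gamma)$ from all $nK$ source records, and apply~\eqref{eq:ker} to $\bar Q$ with $v=0$ and $\gamma=\bar\tau$. We may take $\bar\eta=\bar\xi(\bar\tau)+4W\sqrt{\bar\tau}$, for which $\E\bar\eta^2\lesssim\bar\tau^{-1/(2\alpha)}/(nK)+\bar\tau=2\bar\tau$. \qed

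\end{document}
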